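# ON THE UNDECIDABILITY OF A CONDITION FOR THE EXISTENCE OF UNIFORMLY CONSISTENT ESTIMATES OF UNBOUNDED PARAMETERS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $(\mathfrak X,\mathfrak A)$ be a measurable space and let $\mathfrak D$ be a family of probability measures on it. Let $\varphi$ be a function from $\mathfrak D$ to a separable metric space $(\Theta,\rho)$. The observations are independent, with a common law $P\in\mathfrak D$. All tests and estimates are required to be measurable.

The function $\varphi$ will be called *uniformly estimable* if there are estimates $T_n$, based on $n$ observations, such that for every $\eta>0$
$$\sup_{P\in\mathfrak D}P^n[\rho(T_n,\varphi(P))>\eta]\longrightarrow 0 .$$
Two subsets of $\mathfrak D$ are *distinguishable* if there is a sequence of tests between them whose probabilities of error tend to zero uniformly. The function $\varphi$ is *proximally continuous* if $\varphi^{-1}(A)$ and $\varphi^{-1}(B)$ are distinguishable whenever $\rho(A,B)>0$. This is clearly necessary for uniform estimability.

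LeCam and Schwartz [1] characterize estimability by means of a precompact uniform structure $\mathfrak U$ on $\mathfrak D$, and they point out that the associated proximity relation can be used instead. By their Theorem 1, two sets are distinguishable exactly when they are remote for this proximity. For convergence uniform on the whole of $\mathfrak D$, their theorem thus says that proximal continuity is also sufficient, provided that $\Theta$ is totally bounded.

This proviso excludes the real line with its usual distance. For real parameters, uniform continuity with respect to $\mathfrak U$ is not the right condition: it forces $\varphi$ to be bounded, whereas the mean of a normal law of unit variance is uniformly estimable. Proximal continuity has no such defect. The purpose of this paper is to determine how far it remains sufficient.

The main result is an example. *There is a Borel family of distributions on $[0,1]$, with a weakly continuous integer-valued parameter $\varphi$, such that the hypotheses $\varphi\in S$ and $\varphi\notin S$ are distinguishable if and only if the set $S$ is constructible in the sense of Gödel. This parameter is not uniformly estimable.* These assertions are proved in Section 2 from the usual axioms ZFC of set theory.

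In Section 3 the example is combined with positive results, with the following conclusions.

(1) If arbitrary measurable spaces are allowed, proximal continuity is always sufficient for parameters in $\Theta$ if and only if $\Theta$ is totally bounded.

(2) For dominated families and parameters in a Euclidean space, it is sufficient.

(3) For families on the real line and real parameters, its sufficiency can be neither proved nor disproved in ZFC, if ZFC is consistent. This remains true when the family and the parameter are required to be Borel.

We write $N=\{0,1,2,\dots\}$ and $\mathcal N=N^N$, and identify subsets of $N$ with points of $2^N$. The probability measures on a Polish space are given the weak topology, and the expression "Borel family" refers to this topology. A property holds *generically* on a Polish space if it holds outside a set of the first category. A set is $\mathbf\Sigma^1_2$ if it is a projection of a coanalytic set, and $\mathbf\Delta^1_2$ if it and its complement are both $\mathbf\Sigma^1_2$. The sets constructible from $a\subset N$ form the class $L[a]$. For descriptive set theory we rely on [2], and for constructibility on [3] and [4].

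**2. A characterization of certain fields of testable hypotheses.** Suppose that $\varphi$ takes its values in $N$. Call $S\subset N$ *testable* if the hypotheses $\varphi\in S$ and $\varphi\notin S$ are distinguishable. The testable sets form a field, and $\varphi$ is proximally continuous exactly when every set is testable.

THEOREM 1. *Let $\mathfrak B$ be a field of subsets of $N$ which contains the finite sets. Assume that $\mathfrak B$ is $\mathbf\Sigma^1_2$ and that $\mathfrak B\subset L[a]$ for some $a\subset N$. Let $0<\epsilon<\frac12$. Then there are a Borel family $\mathfrak D$ on $[0,1]$ and a weakly continuous function $\varphi:\mathfrak D\to N$ with the following properties.*

(a) *If $S\in\mathfrak B$, there is a test of $\varphi\in S$ against $\varphi\notin S$ which uses one observation and has probabilities of error at most $\epsilon$.*

(b) *If $S\notin\mathfrak B$, then for every $n$ and every Borel function $T:[0,1]^n\to[0,1]$,*
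$$\inf_{\varphi(P)\in S}E[T\mid P]\le\sup_{\varphi(P)\notin S}E[T\mid P].$$

(c) *For every $n$ and every real Borel function $T$ on $[0,1]^n$,*
$$\inf_{P\in\mathfrak D}P^n[T\ge\varphi(P)]=0 .$$

*In particular, $\mathfrak B$ is the field of testable sets, and $\varphi$ is not uniformly estimable.*

The last sentence follows by taking majority votes in (a), by (b), and by applying (c) to $T_n+1$.

Each observation will carry a label, which describes a countable model of a fragment of set theory. It will also carry noisy answers to the questions "is $\varphi$ in $S$?" for the sets $S$ that this model places in $\mathfrak B$. Finally it will carry the value of $\varphi$, in a form that can be read with the help of an infinite decreasing sequence of ordinals of the model. A set of $\mathfrak B$ which the model has missed provides such a sequence.

We begin with two lemmas about the noise. For $d\in\mathcal N$ and $\gamma>0$, let $V(d,\gamma)$ be the set of probability measures $\nu$ on $\mathcal N$ such that
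$$\nu\{x:x(j)\ne d(j)\}\le\gamma\qquad\text{for every }j .$$
The coordinates may be dependent in any way. This set is nonempty and weakly closed, so it is a Polish space.

LEMMA 1. *If $G$ is a dense $G_\delta$ subset of $\mathcal N^n$, then $\nu^n(G)=1$ generically on $V(d,\gamma)$.*

PROOF. Let $U\subset\mathcal N^n$ be open and dense, and let $\delta>0$. The set of $\nu\in V(d,\gamma)$ with $\nu^n(U)>1-\delta$ is open, and it suffices to show that it is dense. Given $\nu\in V(d,\gamma)$ and an integer $l$, we shall find an element $\nu'$ of this set which gives the first $l$ coordinates the same law as $\nu$.

Choose a finite set $F$ of words of length $l$ whose total probability under $\nu$ exceeds $1-\delta/(2n)$. Choose $m$ so that $n/m\le\gamma$ and $n^2/m<\delta/2$. To each pair $(\sigma,u)\in F\times\{1,\dots,m\}$ attach a word, initially equal to $\sigma$.

Go through the ordered $n$-tuples of distinct pairs, one at a time. At the beginning of each step all the words have the same length. Prolong the $n$ words of the current tuple, to a common length, so that the product of the corresponding cylinders lies in $U$. This is possible because $U$ is open and dense. Prolong all the other words to the same length by copying the corresponding coordinates of $d$. After the last step, complete every word to an infinite sequence by copying $d$.

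Now draw $x$ from $\nu$, let $\sigma$ be its initial word of length $l$, and draw $u$ independently and uniformly. If $\sigma\in F$, take the sequence attached to $(\sigma,u)$. Otherwise complete $\sigma$ by copying $d$. Let $\nu'$ be the law of the result.

The first $l$ coordinates have the required law. Any later coordinate differs from that of $d$ for at most $n$ pairs, each of probability at most $1/m$. Hence $\nu'\in V(d,\gamma)$. With probability greater than $1-\delta$, $n$ independent drawings give distinct pairs of $F\times\{1,\dots,m\}$, and therefore a point of $U$. ∎

LEMMA 2. *Let $Y$ be a Polish space, let $h$ be a bounded Borel function on $\mathcal N^n\times Y$, and put*
$$H(\nu,z)=\int h(x,z)\,d\nu^n(x).$$
*Let $C$ be a closed set of real numbers and let $d_r\to d$ in $\mathcal N$. If $H\in C$ generically on $V(d_r,\gamma)\times Y$ for every $r$, then $H\in C$ generically on $V(d,\gamma)\times Y$.*

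PROOF. The function $H$ is Borel. By the Kuratowski–Ulam theorem, a Borel property holds generically on a product of two Polish spaces if and only if, for a generic value of the second coordinate, it holds generically in the first. Since there are only countably many $r$, we may fix $z$ and omit it.

There is a dense $G_\delta$ set $G$ such that the restriction of $h$ to $G$ is continuous. Let $\mathcal G=\{\nu:\nu^n(G)=1\}$. If a sequence converges within $\mathcal G$, its $n$th powers converge weakly as measures on $G$. Thus the restriction of $H$ to $\mathcal G$ is continuous.

Let $\nu\in V(d,\gamma)\cap\mathcal G$. Choose $l_r\to\infty$ so that $d_r$ and $d$ have the same first $l_r$ coordinates. Keep these coordinates of a sequence drawn from $\nu$, and replace the others by those of $d_r$. This gives measures $\nu_r\in V(d_r,\gamma)$ converging to $\nu$.

By Lemma 1 and the assumption, the elements of $\mathcal G$ at which $H\in C$ are dense in $V(d_r,\gamma)$. The $\nu_r$ may therefore be replaced by such elements without losing the convergence. It follows that $H(\nu)\in C$. By Lemma 1, this applies to a generic $\nu\in V(d,\gamma)$. ∎

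We turn to the labels. After enlarging $a$, we may assume that
$$S\in\mathfrak B\iff\text{there is a }u\subset N\text{ for which }R(S,u,a)\text{ has no infinite branch},$$
where $R(S,u,a)$ is a tree on $N$ depending recursively on $(S,u,a)$. This is the normal form of a $\mathbf\Sigma^1_2$ set. Let $\psi(S)$ be the statement that, for some $u$, there is a map from $R(S,u,a)$ to the ordinals which decreases strictly along the tree.

A *label* is a relation $t\in2^{N\times N}$ such that $M_t=(N,t)$ is a model of Kripke–Platek set theory with the axiom of infinity, has only standard integers, and has an element representing $a$. The labels form a Borel set $Z$.

A *descent* for $t$ is an infinite sequence $f_1,f_2,\dots$ of ordinals of $M_t$ which decreases strictly in the order of $M_t$. Note that the $f_i$, being elements of $M_t$, are also ordinary integers. Let $Z_0$ be the set of labels without descents.

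Attach to each label a list of subsets of $N$. Put $S_{2j}(t)=\{j\}$. If $M_t$ regards its element $j$ as a set of integers satisfying $\psi$, let $S_{2j+1}(t)$ be the set which $j$ represents. Otherwise let $S_{2j+1}(t)$ be empty. These are Borel functions of $t$.

LEMMA 3. (i) *The set $Z_0$ is not analytic.*

(ii) *If $t\in Z_0$, then every $S_j(t)$ belongs to $\mathfrak B$.*

(iii) *For each $S\in\mathfrak B$ there is a Borel function $g$ on $Z$ such that, for every $t\in Z\setminus Z_0$, either $S$ is one of the $S_j(t)$ or $g(t)$ is a descent for $t$.*

PROOF. The boundedness theorem states that the order types in an analytic set of well-orderings are bounded by a countable ordinal. But $L_\beta[a]$ satisfies our axioms for arbitrarily large countable $\beta$. This gives (i).

If $t\in Z_0$, a decreasing map from a tree to the ordinals of $M_t$ does exclude infinite branches. This gives (ii).

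Let $S\in\mathfrak B$, so that $S\in L[a]$. By Shoenfield's theorem, $\Sigma^1_2$ statements about $S$ and $a$ are absolute for $L[a]$. Hence $L[a]$ contains a set $u$ such that $R(S,u,a)$ has no infinite branch, and it contains the rank function of this tree. Fix a countable ordinal $\alpha$ such that $S$, $u$ and this function belong to $L_\alpha[a]$.

Suppose that some ordinal of $M_t$ has its predecessors ordered in type $\alpha$. The well-founded part of a model of Kripke–Platek set theory is again such a model, by the truncation lemma of [4]. Identified with a transitive set, the well-founded part of $M_t$ contains $a$ and $\alpha$, and hence includes $L_\alpha[a]$. Therefore $M_t$ contains $S$ and the witnesses to $\psi(S)$, and $S$ is on the list.

Now let $t\notin Z_0$, and suppose that $S$ is not on the list. Let $O(t)$ be the set of ordinals of $M_t$ whose predecessors are *not* well ordered in a type less than $\alpha$. Since $\alpha$ is fixed and countable, $O(t)$ is a Borel function of $t$. It is nonempty because $t\notin Z_0$. It has no least element in the order of $M_t$, for the predecessors of such an element would have type $\alpha$.

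Let $g_1(t)$ be the smallest integer in $O(t)$. Let $g_{i+1}(t)$ be the smallest integer in $O(t)$ which precedes $g_i(t)$ in $M_t$. Give $g$ a fixed value at the labels where this recursion fails. This proves (iii). ∎

We can now define the family. The sample space is
$$\mathfrak X=2^{N\times N}\times\mathcal N^N\times\{0,1\}.$$
An observation consists of a relation $t$, of *rows* $\xi_0,\xi_1,\dots\in\mathcal N$, and of one toss of a coin. The space $\mathfrak X$ is Polish and zero-dimensional, so it is homeomorphic to a $G_\delta$ subset of $[0,1]$. Such an embedding preserves weak convergence and Borel families. It is therefore enough to work on $\mathfrak X$.

Put $\epsilon_i=2^{-i}\epsilon$. Let $s(t,k)$ be the sequence whose $j$th term is $1$ if $k\in S_j(t)$ and $0$ otherwise. Let $d^{k,m}$ be the sequence whose $j$th term is $0$ for $j\le m$ and $k+1$ for $j>m$. Thus $d^{k,m}$ tends to the null sequence $\mathbf 0$ as $m\to\infty$. For a finite sequence of integers $y=(y_1,\dots,y_l)$ put
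$$W(t,k,y)=V(s(t,k),\epsilon_0)\times\prod_{i=1}^{l}V(d^{k,y_i},\epsilon_i)\times\prod_{i>l}V(\mathbf 0,\epsilon_i).$$

Say that $y$ *blocks* $t$ if there are no ordinals $f_1,\dots,f_l$ of $M_t$ which decrease strictly in $M_t$ and satisfy $f_i\le y_i$, as integers, for all $i\le l$. Let $W^*(t,k)$ be the union of the sets $W(t,k,y)$ over all $y$ which block $t$.

For $\nu=(\nu_0,\nu_1,\dots)$ and $0\le p\le1$, let $Q(t,\nu,p)$ be the following law on $\mathfrak X$. The first component equals $t$. The rows and the coin are independent, the row $\xi_i$ has law $\nu_i$, and the coin has bias $p$. Fix a one-to-one Borel map $f\mapsto p(f)$ from sequences of integers to $[0,1]$, and let
$$\mathfrak D=\{Q(t,\nu,p(f)):\ t\in Z,\ f\text{ a descent for }t,\ k\in N,\ \nu\in W^*(t,k)\}.\tag{1}$$

For such a measure $P$ put $\varphi(P)=k$. The probability $P[\xi_0(2j)=1]$ is at least $1-\epsilon$ if $j=k$, and at most $\epsilon$ otherwise. The event in question is open and closed. Hence $\varphi$ is well defined and weakly continuous.

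The quadruples $(t,f,k,\nu)$ occurring in (1) form a Borel set, and $P$ determines the quadruple. Thus $\mathfrak D$ is a one-to-one Borel image of a Borel set, and is Borel.

The labels of $Z_0$ do not occur in (1). The next lemma describes what would happen if they did. For $s\in 2^N$ put
$$W_s=V(s,\epsilon_0)\times\prod_{i\ge1}V(\mathbf 0,\epsilon_i).$$

LEMMA 4. *Let $t\in Z_0$ and $p\in[0,1]$. Let $T$ be a bounded Borel function on $\mathfrak X^n$, let $C$ be a closed set, and let $k_r$ be integers such that $s(t,k_r)\to s$. If*
$$E[T\mid Q(t,\nu,p)]\in C\tag{2}$$
*for every $r$ and every $\nu\in W^*(t,k_r)$, then (2) holds generically on $W_s$.*

PROOF. Fix $k=k_r$. Call $y$ *good* if (2) holds generically on $W(t,k,y)$. Every $y$ which blocks $t$ is good.

Suppose that $(y_1,\dots,y_l,m)$ is good for every $m$. Apply Lemma 2 to row $l+1$ and the sequence $d^{k,m}\to\mathbf 0$. Here $Y$ is the product of the other factors, and $h$ is obtained from $T$ by integrating out everything except row $l+1$ of each observation. It follows that $(y_1,\dots,y_l)$ is good.

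If the empty sequence were not good, there would therefore be an infinite sequence $y_1,y_2,\dots$ with no good initial segment. None of these segments would block $t$. The finite decreasing sequences of ordinals of $M_t$ with $f_i\le y_i$ would then form an infinite, finitely branching tree. By König's lemma $t$ would have a descent, contrary to the assumption.

Thus (2) holds generically on $W_{s(t,k_r)}$ for every $r$. An application of Lemma 2 to row $0$ completes the proof. ∎

PROOF OF THEOREM 1. (a) Let $S\in\mathfrak B$, and let $g$ be given by Lemma 3. The test first reads the label $t$. If $S$ is on the list, take the first $j$ with $S_j(t)=S$, and decide that $\varphi\in S$ when $\xi_0(j)=1$. The probability of error is at most $\epsilon_0=\epsilon$.

If $S$ is not on the list, then $g(t)$ is a descent. Compute
$$\zeta=\sup_{i\ge1}\xi_i(g_i(t)),$$
and decide that $\varphi\in S$ when $\zeta-1\in S$. To bound the error, let $\nu\in W(t,k,y)$, where $y=(y_1,\dots,y_l)$ blocks $t$. Except with probability at most $\sum_{i\ge1}\epsilon_i=\epsilon$, every entry which is read has its noiseless value. Each of these values is $0$ or $k+1$. At least one is $k+1$, because $g_i(t)>y_i$ for some $i\le l$. So $\zeta=k+1$ with probability at least $1-\epsilon$.

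(b) Let $S\notin\mathfrak B$, and suppose that for some $n$ and $T$
$$\sup_{\varphi(P)\notin S}E[T\mid P]<b<c<\inf_{\varphi(P)\in S}E[T\mid P].$$
Let $Z_1$ be the set of labels $t$ for which there is a *rational* $p\in[0,1]$ with the following property: for all $k$ and all $\nu\in W^*(t,k)$, the expectation $E[T\mid Q(t,\nu,p)]$ is at least $c$ if $k\in S$, and at most $b$ if $k\notin S$. The set $Z_1$ is coanalytic.

Replacing $p$ by $p'$ changes these expectations by at most $n|p-p'|$. Hence $Z_1$ contains every label which has a descent $f$, as one sees by taking $p$ close to $p(f)$.

On the other hand, let $t\in Z_0$. The closures in $2^N$ of the sets $\{s(t,k):k\in S\}$ and $\{s(t,k):k\notin S\}$ have a common point $s$. Indeed, if they were disjoint, they could be separated by a set depending on finitely many coordinates. Then $S$ would be a Boolean combination of finitely many $S_j(t)$, and would belong to $\mathfrak B$ by Lemma 3(ii).

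If this $t$ were in $Z_1$, Lemma 4 would show that the expectation of $T$ is generically at least $c$ on $W_s$, and also generically at most $b$. This contradicts Baire's theorem. Therefore $Z_0=Z\setminus Z_1$, which is analytic, in contradiction with Lemma 3(i).

(c) Suppose that the infimum exceeds some $\delta>0$. This time let $Z_1$ be the set of labels $t$ for which there is a rational $p$ such that
$$Q(t,\nu,p)^n[T\ge k]\ge\delta\qquad\text{for all }k\text{ and all }\nu\in W^*(t,k).$$
As before, $Z_1$ is coanalytic and contains $Z\setminus Z_0$. By Lemma 3(i) it must also contain some $t\in Z_0$.

Choose $k_r\to\infty$ so that $s(t,k_r)$ has a limit $s$. For each integer $m$, apply Lemma 4 to the indicator of $[T\ge m]$, the set $C=[\delta,1]$, and those $k_r$ which exceed $m$. For a generic $\nu\in W_s$ we obtain $Q(t,\nu,p)^n[T\ge m]\ge\delta$ for all $m$ at once. This is impossible, since $T$ is finite. ∎

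The constructible subsets of $N$ form a $\mathbf\Sigma^1_2$ field [3]. This gives the example announced in the introduction.

COROLLARY 1. *There are a Borel family on $[0,1]$ and a weakly continuous parameter with values in $N$, not uniformly estimable, for which a set is testable if and only if it is constructible.*

REMARK 1. The difficulty lies entirely in the uniformity. Take the least $k$ such that $\xi_0(2k)=1$ in more than half of the observations. For every $P\in\mathfrak D$, this estimate is almost surely equal to $\varphi(P)$ for all large $n$.

REMARK 2. The assumption that $\mathfrak B$ is $\mathbf\Sigma^1_2$ is necessary. Let $\mathfrak D$ be any Borel family on the line, and let $\varphi:\mathfrak D\to N$ be Borel. The Borel subsets of $\mathbb R^n$ can be written $B_e$, where $e$ ranges over a coanalytic set of *codes* in $\mathcal N$. For codes $e$, the relation $x\in B_e$ agrees both with an analytic and with a coanalytic relation ([2], Section 35). Further, if $A$ is analytic, so is the set of pairs $(e,P)$ for which the section $A_e$ has $P^n$-measure greater than $\delta$ ([2], Section 29). It follows that, for each $\delta>0$, the relation
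$$e\text{ is a code, and }P^n[1_{B_e}\ne1_S(\varphi(P))]\le\delta\text{ for all }P\in\mathfrak D\tag{3}$$
is coanalytic in $(S,n,e)$. For $\delta=\frac13$ its projection is the field of testable sets.

By the Mansfield–Solovay theorem [3], a $\mathbf\Sigma^1_2$ set with no nonempty perfect subset is contained in some $L[a]$. Theorem 1 therefore yields the following characterization. *A field which contains the finite sets and has no nonempty perfect subset is the field of testable sets of a Borel parameter on a Borel family on the line if and only if it is $\mathbf\Sigma^1_2$.*

**3. Relation between tests and estimates.** The measurable space in [1] is arbitrary. In that generality the restriction on $\Theta$ cannot be weakened at all, and no additional axiom is needed to see this.

PROPOSITION 1. *A separable metric space $\Theta$ is totally bounded if and only if every proximally continuous function with values in $\Theta$, defined on any family on any measurable space, is uniformly estimable.*

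PROOF. One implication is contained in [1]. It can also be seen directly. Cover $\Theta$ by finitely many balls of radius $\eta$. Test each ball against the complement of the concentric ball of radius $2\eta$, and take the center of an accepted ball.

If $\Theta$ is not totally bounded, it contains a sequence of points whose mutual distances are bounded away from zero. It is therefore enough to give a counterexample with values in $N$.

Let an observation be a family of integers $x_S$, one for each $S\subset N$, and let $\mathfrak A$ be the product σ-field. Let $\mathfrak D$ consist of all $P$ for which there is a $k$ with $P[x_S\ne1_S(k)]\le\frac14$ for every $S$. This $k$ is unique; call it $\varphi(P)$. Every set is testable, by majority vote.

A real statistic $T$ based on $n$ observations is a Borel function of the coordinates belonging to some sequence of distinct sets $S_0,S_1,\dots$. Put $s_k=(1_{S_j}(k))_j$. Every $\nu\in V(s_k,\frac14)$ is the law of these coordinates under some $P$ with $\varphi(P)=k$, since the other coordinates can be given their noiseless values.

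Suppose that $P^n[T\ge\varphi(P)]\ge\delta>0$ throughout $\mathfrak D$. Choose $k_r\to\infty$ with $s_{k_r}\to s$. By Lemma 2, a generic $\nu\in V(s,\frac14)$ satisfies $\nu^n[T\ge m]\ge\delta$ for every $m$, which is absurd. Thus $\varphi$ is not uniformly estimable. ∎

In both examples there is a test for every $S$, but the tests cannot be averaged over $S$. When such an average can be formed, it produces an estimate. Consider the following two statements.

(M) Every $\mathbf\Delta^1_2$ set of real numbers is Lebesgue measurable.

(M′) Every real function of a real variable has a continuous restriction to some set of positive outer Lebesgue measure.

Statement (M) follows from Martin's axiom together with the negation of the continuum hypothesis, and also from the existence of a measurable cardinal [3]. In particular it is consistent with ZFC, if ZFC is consistent. The same relative consistency was proved for (M′) by Rosłanowski and Shelah [5].

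PROPOSITION 2. *A proximally continuous function $\varphi$ from $\mathfrak D$ to a Euclidean space is uniformly estimable in each of the following cases.*

(1) *The family $\mathfrak D$ is dominated by a σ-finite measure.*

(2) *The family $\mathfrak D$ is a Borel family on the line, $\varphi$ is Borel, and* (M) *holds.*

(3) *The family $\mathfrak D$ is any family of Borel probability measures on the line, and* (M′) *holds.*

PROOF. It suffices to reach any prescribed accuracy, with any prescribed probability of error, using some fixed number of observations. The coordinates can be treated separately, so we assume that $\varphi$ is real.

We first reduce to integer values. For $c=0,2$, let $A_c$ be the union of the intervals $[k\eta,(k+1)\eta)$ with $k\equiv c\pmod 4$. The complement of $A_c$ consists of intervals of length $3\eta$, separated by gaps of length $\eta$. Number these intervals. On $\mathfrak D_c=\{P:\varphi(P)\notin A_c\}$, the number of the interval containing $\varphi(P)$ is a parameter for which every set is testable, and the assumptions are inherited.

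Suppose that these two parameters are uniformly estimable. Test $\varphi\in A_0$ against $\varphi\in A_2$, and if $A_c$ is rejected use the estimate belonging to $\mathfrak D_c$. This locates $\varphi$ within $3\eta$, with a probability of error as small as desired.

We may thus assume that $\varphi$ takes its values in $N$ and that every set is testable. Put $\chi_k(S)=2\cdot1_S(k)-1$, and give $2^N$ the coin-tossing measure. Fix $\delta>0$. We shall find integers $n,l$ and measurable functions $c_k:\mathfrak X^n\to[-1,1]$, for $k\ge l$, such that
$$\sum_{k\ge l}c_k^2\le\tfrac43,\qquad E[c_{\varphi(P)}\mid P]\ge1-2\delta\quad\text{whenever }\varphi(P)\ge l.\tag{4}$$

This will suffice. At most one $c_k$ can exceed $\frac56$. If $\varphi(P)\ge l$, Markov's inequality shows that $c_{\varphi(P)}$ does so except with probability at most $12\delta$. Test each of the hypotheses $\varphi=k$, $k<l$, against its negation, with total probability of error at most $\delta$. If one of them is accepted, take that value. Otherwise take the $k$ with $c_k>\frac56$, if there is one. The resulting estimate is wrong with probability at most $13\delta$.

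In case (1), let $\mu$ be a dominating probability measure. Let $\mathcal S_n$ be the set of those $S$ for which some measurable $T_S:\mathfrak X^n\to[-1,1]$ satisfies
$$\chi_{\varphi(P)}(S)\,E[T_S\mid P]\ge1-2\delta\tag{5}$$
for all $P\in\mathfrak D$. The sets $\mathcal S_n$ cover $2^N$. They are closed, by weak* compactness of the unit ball of $L_\infty(\mu^n)$. Hence one of them contains a cylinder $\Gamma$, obtained by fixing the coordinates $k<l$.

For $l\le k<m$, let $c_k^m$ be the average of $\chi_k(S)T_S$ over the $2^{m-l}$ sets $S\in\Gamma$ contained in $\{0,\dots,m-1\}$. Put $c_k^m=0$ for $k\ge m$. Bessel's inequality gives $\sum_k(c_k^m)^2\le1$. Also, $E[c^m_{\varphi(P)}\mid P]\ge1-2\delta$ if $l\le\varphi(P)<m$.

Take a cluster point $(c_k)$ as $m\to\infty$, in the product of the weak* topologies. The bound on any finite sum of squares defines a convex set which is closed in the $L_2$ norm, so it is preserved. After modification on a null set, the $c_k$ satisfy (4).

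In cases (2) and (3), choose for each $S$ a pair $(n(S),e(S))$ satisfying relation (3) of Remark 2. We claim that this can be done so that the choice agrees with a Borel function on a set $E$ of positive outer measure.

In case (2) the relation is coanalytic. By Kondô's uniformization theorem it contains the graph of a choice function, and this graph is itself coanalytic. Inverse images of open sets under this function are $\mathbf\Delta^1_2$. By (M) the function is measurable, and so it is Borel outside a null set.

In case (3) make any choice. Use binary expansions for $S$, and embed $N\times\mathcal N$ in the line. By (M′) the choice is continuous on a set of positive outer measure, and its restriction to this set has a Borel extension. The claim is proved.

Shrink $E$ so that $n(S)=n$ is constant on it, and let $e'$ be a Borel function agreeing with $e$ on $E$. The set of $S$ for which $e'(S)$ is a code is coanalytic, hence measurable, and it contains $E$. After removing a null set from $E$, we can therefore find a Borel set $K\supset E$, whose measure is the outer measure of $E$, on which $e'(S)$ is always a code. The function
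$$T_S(x)=2\cdot1_{B_{e'(S)}}(x)-1$$
is Borel on $K\times\mathbb R^n$, since the set where it equals $1$ is both analytic and coanalytic.

For a fixed $P$, the set of $S\in K$ satisfying (5) is Borel and contains $E$. It therefore contains almost all of $K$.

By the density theorem there is a cylinder $\Gamma$, fixing the coordinates $k<l$, in which $K$ has relative measure $\kappa\ge\frac34$. For $k\ge l$, let $c_k(x)$ be the average of $\chi_k(S)T_S(x)$ over $S\in K\cap\Gamma$. These $\chi_k$ are orthonormal for the normalized measure on $\Gamma$, so Bessel's inequality gives $\kappa^2\sum c_k^2\le\kappa$. This is the first part of (4). The second part follows from (5) and Fubini's theorem. ∎

THEOREM 2. *If ZFC is consistent, the following statement can be neither proved nor disproved in ZFC:*

(E) *Every proximally continuous real Borel function on a Borel family of distributions on the line is uniformly estimable.*

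*The same is true of the statement obtained by allowing arbitrary families on the line and arbitrary real functions.*

PROOF. By Gödel's theorem it is consistent that every set is constructible. The parameter of Corollary 1 is then proximally continuous, and both statements are false. By Proposition 2, the first statement follows from (M) and the second from (M′). ∎

More precisely, (E) implies that no class $L[a]$ contains all the subsets of $N$, for otherwise Theorem 1 would apply to $\mathfrak B=2^N$. The strength of (E) thus lies between this assertion and (M). We have not determined it exactly.

**4. Historical note.** Apart from [1], the closest earlier work known to the writer is that of Yatracos [6]. For families separable in the $L_1$ norm, he relates the existence of uniformly consistent estimates to uniform continuity and total boundedness. Such families are dominated, so that Proposition 2 applies to their Euclidean parameters without any additional axiom.

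Distinguishability was studied by Hoeffding and Wolfowitz [7]. Topological criteria for consistent tests were later given by Dembo and Peres [8], by Ermakov [9], and by Boeken, Skapinakis, Genin and Mooij [10]. Larsson, Ruf and Ramdas [11] characterize the testability of an arbitrary pair of hypotheses by means of finitely additive measures. These criteria concern a given testing problem. The question here is whether a continuum of tests, each known to exist, can be assembled into one estimate.

Three ideas in the proofs come from elsewhere. Lemma 1 is a version, for several observations, of the category argument by which Blackwell [12] showed that no Borel function identifies all limits in probability. The use of a branch of a tree as a sequence which escapes every permitted bound was suggested by the treatment of non-dominating sets by Todorčević and Vidnyánszky [13]. The recovery of $k$ from the coefficients $c_k$ is the usual way of decoding the "long code" of complexity theory.

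An independence theorem in learning theory was obtained by Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [14]. Their procedures are not required to be measurable, and Hart [15] showed that the compression maps on which they rest cannot be Borel. In statement (E), the family, the parameter, the tests and the estimates are all Borel.
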